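\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{Minimax Gaussian Process Bandits for Moving Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian process (GP) bandit optimization on $[0,1]^d$ when the reward function changes arbitrarily over time within a ball of the Mat\'ern-$\nu$ reproducing kernel Hilbert space. We determine the minimax dynamic regret, up to logarithmic factors, as a function of how the maximizer moves. A single algorithm attains it without any knowledge of the movement. If the maximizer travels a total distance $P$, the rate is $(1+P)^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+P^{2/5}T^{3/5}$, and the same upper bound holds against every comparator sequence of path length $P$. Thus, for $\nu\le 2d$, following a maximizer along a path of bounded length costs no more than optimizing a fixed function. For $\nu\le2$ this remains true along a space-filling curve. The key challenge is to make a short move cost only a local search, although the function may have many moving decoy peaks. We resolve it with a branching search that is financed by its own gains, combined with a boosting scheme for bandit feedback. The result needs an oblivious environment: we prove that an adaptive one can force polynomially larger regret. As a by-product, the algorithm attains the optimal rate under an unknown sup-norm variation budget.
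\end{abstract}

\section{Introduction}

Many decision problems require maximizing a black-box function from noisy queries while paying for every poor query. Gaussian process bandits \citep{srinivas} model the function as an element of a reproducing kernel Hilbert space (RKHS), which allows it to be non-concave and to have many peaks. When the function is fixed, the problem is well understood. For the Mat\'ern kernel with smoothness $\nu$ on $[0,1]^d$, the minimax regret over $T$ rounds is $T^{\frac{\nu+d}{2\nu+d}}$ up to logarithmic factors \citep{scarlett,li}.

In applications the function drifts. The usual model bounds the total variation $B_T$ of the function in RKHS norm, or its total variation $V_T$ in sup norm. \citet{deng} discount old observations in GP regression and obtain dynamic regret $\tilde O(\dot\gamma_T^{7/8}B_T^{1/4}T^{3/4})$, where $\dot\gamma_T$ is a weighted information gain. They ask for better guarantees when the amount of change is unknown. The minimax rate for a known sup-norm budget was later found to be $V_T^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}$ \citep{iwazakitakeno,cai}.

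These guarantees charge every noticeable change as much as a new search of the whole domain. Yet the best beam direction for a moving receiver, or the best price in a drifting market, is usually close to where it was a moment ago. Online convex optimization captures this by measuring regret through the \emph{path length} $P$ of the comparator, with no restriction on how the functions change \citep{zinkevich}. For GP bandits, and for Lipschitz bandits, the corresponding minimax rate has not been determined. The standard route is to discretize the domain and run a switching-regret algorithm such as Exp3.S \citep{auer}. For $\nu\le2$ and known $P\ge1$ this gives $P^{\frac{\nu}{2\nu+d+1}}T^{\frac{\nu+d+1}{2\nu+d+1}}$, as if the movement added one dimension to the problem.

We show that this extra dimension is unnecessary. Without concavity, local search alone cannot prove this. A peak that the learner has found may be a decoy that leads it away and then disappears. The true maximizer may be better than the learner's actions only in rare bursts, and move unseen between them. Many local searches may also compete for the single query of each round. Our algorithm handles all three difficulties.

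\textbf{Contributions.} Our results are as follows.

First, we characterize the dynamic regret for every pattern of movement. Let $N(r)$ be the least number of time intervals on each of which the maximizer stays in a cube of side $r$. We give an algorithm, Boosted Local Search (BLS), that does not know $N(\cdot)$ and has expected regret
\[
\tilde O\Big(\sup_{0<r\le1}\min\Big\{Tr^{\min(\nu,2)},\ \sqrt{TN(r)}+\big(r^dN(r)\big)^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\Big\}\Big)
\]
(Theorem~\ref{thm:main}). The factor $r^d$ is the main point: a move of length $r$ is charged for the volume that must be searched to recover from it. We prove a matching lower bound at every scale $r$ (Theorem~\ref{thm:lower}).

Second, we deduce the minimax rate for every $p$-variation of the maximizer, and for the path length of an arbitrary comparator (Corollary~\ref{cor:path}). For example, let $\nu=3/2$ and $d=2$, and let a peak cross the domain once. The best variation-budget bound is $T^{10/13}$ and discretization gives $T^{3/4}$, whereas BLS attains the stationary rate $T^{7/10}$. BLS also attains the optimal rate in $V_T$ without knowing $V_T$ (Corollary~\ref{cor:budget}).

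Third, we show that the result fails if the environment may react to past queries (Theorem~\ref{thm:adaptive}). It therefore cannot follow from any analysis that remains valid against adaptive adversaries.

\textbf{Related Work.} Time-varying GP bandits were introduced in a Bayesian model by \citet{bogunovic}. In the frequentist model, \citet{zhoushroff} analyze restarts and sliding windows, and \citet{deng} analyze discounting. \citet{hong} obtain $\tilde O(\gamma_T^{1/3}V_T^{1/3}T^{2/3})$ for unknown $V_T$, where $\gamma_T$ is the maximum information gain, using multi-scale tests in the spirit of \citet{weiluo}. \citet{iwazakitakeno} and \citet{cai} prove lower bounds, and the former match theirs when $V_T$ is known. For arbitrarily changing functions, \citet{iwazaki} and \citet{zhangkernel} attain the stationary rate against a \emph{fixed} comparator.

Another line counts switches of the best action. \citet{suk} adapt to the number of significant shifts with finitely many arms, and \citet{nguyen} do so for Lipschitz bandits. \citet{zhangswitch} adapts to an unknown number of comparator switches for finitely many arms and an oblivious adversary. These bounds do not depend on the length of a switch. Path-length bounds with bandit feedback are known for convex losses \citep{zhao,liuconvex}. Our term $P^{2/5}T^{3/5}$ is the price of following one quadratic peak and already arises in that setting; the new phenomenon is in the other term.

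We use several known tools. Local polynomial models for smooth bandits appear in \citet{liusmooth}. Our local learner is optimistic exponential weights \citep{bartlett} with optimal-design exploration. Unbiased rounding of a comparator is used by \citet{wang} to reduce dynamic regret to switching regret. The stationary lower-bound arguments follow \citet{auer} and \citet{scarlett}. Chaining weak learners is the idea of online boosting \citep{hazansingh}, and \citet{peng} repeatedly improve a baseline with randomly sampled experts against an oblivious adversary under full information. To our knowledge, the branching search and its analysis are new.

\section{Problem Statement and Preliminaries}

Let $D=[0,1]^d$, let $\|\cdot\|$ be the maximum norm, and let the horizon $T\ge4$ be known. The functions $f_1,\dots,f_T:D\to\mathbb R$ are fixed before the interaction. In round $t$ the learner selects $x_t\in D$ and observes $y_t=f_t(x_t)+\epsilon_t$. The $\epsilon_t$ are independent, centered and $R$-sub-Gaussian. For a fixed comparator sequence $u\in D^T$, let
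\[
R_T(u)=\sum_{t=1}^T\big(f_t(u_t)-f_t(x_t)\big).
\]
The \emph{dynamic regret} is $R_T=R_T(x^*)$, where $x_t^*$ is any maximizer of $f_t$.

\textbf{Regularity Assumptions}: The Mat\'ern-$\nu$ RKHS $\mathcal H_k$ consists of the restrictions to $D$ of the functions with $\int|\hat f(\omega)|^2(1+\|\omega\|_2^2)^{\nu+d/2}d\omega<\infty$. Its squared norm is equivalent to the least value of this integral over all extensions \citep{wendland}. We are interested in $\|f_t\|_{\mathcal H_k}\le B$, but the upper bounds need only the following condition, which also covers H\"older and Lipschitz functions.

\begin{assumption}\label{as:smooth}
Each $f_t$ has continuous partial derivatives of all orders less than $\nu$, including order zero, bounded by $L$. Its Taylor polynomial $\mathcal T_xf_t$ of degree $\lceil\nu\rceil-1$ at $x$ satisfies $|f_t(x')-\mathcal T_xf_t(x')|\le Lr^\nu\log(e/r)$ whenever $\|x'-x\|\le r\le1$.
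\end{assumption}

\begin{lemma}\label{lem:embed}
If $\|f_t\|_{\mathcal H_k}\le B$ for the Mat\'ern-$\nu$ kernel, then Assumption~\ref{as:smooth} holds with $L=O(B)$. For the Squared Exponential kernel, it holds for every $\nu$.
\end{lemma}

The learner knows $d,\nu,L,R$. Constants $C,c>0$ depend only on these, on $B$ and on the kernel. The notations $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$. We write $\bar\nu=\min(\nu,2)$.

\textbf{Movement Profile}: We place no budget on the functions. For $r\ge0$, let $N_u(r)$ be the least number of intervals partitioning the rounds such that $u$ has diameter at most $r$ on each. Then $N_u(1)=1$, and $N_u(0)-1$ is the number of switches. For $p\ge1$, let
\[
\Var_p(u)=\max_{t_0<t_1<\cdots}\ \sum_i\|u_{t_{i+1}}-u_{t_i}\|^p,
\]
so that $\Var_1$ is the path length. If intervals are chosen greedily, each one except the last, together with the next round, contains two points at distance greater than $r$. Hence
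\begin{equation}\label{eq:pvar}
N_u(r)\le1+\Var_p(u)/r^p .
\end{equation}
The \emph{search volume} of $u$ at resolution $h\in(0,1]$ is
\[
W_u(h)=N_u(0)+\sup_{h\le r\le1}(r/h)^dN_u(r).
\]
It is at least $h^{-d}$, is non-increasing in $h$, and does not increase on passing to a subsequence of $u$.

\textbf{Normalization}: Let $Y=C_0\log T$. The algorithm uses only $\bar y_t$, the value of $y_t/Y$ clipped to $[-1,1]$. Let $g_t(x)\in[-1,1]$ be its mean when $x_t=x$. For $C_0$ large, the sub-Gaussian tail bound gives
\begin{equation}\label{eq:clip}
\|g_t-f_t/Y\|_\infty\le1/T .
\end{equation}
We also fix $\Lambda=C_1\log^2T$ for a sufficiently large constant $C_1$, and put $\theta=\Lambda^{-7}$.

\section{Boosted Local Search}\label{sec:alg}

The building block of BLS is an \emph{improver}. In each round it is shown a baseline action $\bar x_t$ and plays an action $x_t$. Its \emph{gain} is $\sum_t(g_t(x_t)-g_t(\bar x_t))$. It has to collect only a small fraction of what a comparator gains over the baseline.

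\textbf{Improver}: The horizon is a power of four, $\tau\le4T$. Let $\varepsilon_0=\tau^{-\nu/(2\nu+d)}$. The improver draws $(a,b)$ uniformly from the integer pairs with $0\le a\le b$ and $2^{-b}\ge\varepsilon_0$, and sets
\[
n=4^a,\qquad M=\tau/n,\qquad h_b=2^{-b/\nu},\qquad K=h_b^{-d}.
\]
The condition on $b$ says that $4^bK\le\tau$. Time is divided into $M$ \emph{blocks} of $n$ rounds. The \emph{centers} are the points of $h_b\mathbb Z^d\cap D$, and the \emph{cell} of a center $z$ is $C_z=\{x\in D:\|x-z\|\le2h_b\}$. In each block, the search described below selects at most one center to probe. If it selects none, the baseline is played.

\textbf{Probe}: In each round of the block, a fair coin is tossed. On tails, $\bar x_t$ is played. On heads, a linear bandit algorithm, started afresh for the block, chooses between $\bar x_t$ and the points of a fine net of $C_z$. It models the reward on $C_z$ by a polynomial (Appendix~\ref{app:probe}). The \emph{score} is the sum of $\bar y_t$ over heads minus the sum over tails. The probe is a \emph{hit} if its score is at least $(2\Lambda^4+1)\Lambda\sqrt n$.

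\textbf{Search}: Let $i_0=b-a$, and let $\ell$ be the least integer with $4^\ell>MK$. For each level $0\le i\le\ell$, put $\kappa_i=\min\{K,\max\{1,2^{i-i_0}\}\}$ and define a lifetime, a radius and a rate by
\[
m_i=\frac{4^i}{\kappa_i},\qquad
r_i=\begin{cases}0,&i\le i_0,\\5h_b\kappa_i^{1/d},&i>i_0,\end{cases}\qquad
q_i=\min\{1,\,4\Lambda^2\kappa_i2^{-i}\}.
\]
Since $M\ge4^{i_0}K$, we have $\ell>i_0$, $\kappa_\ell=K$, $m_\ell>M$ and $r_\ell=5$. Since $\ell=O(\log T)$, we may assume that $\Lambda\ge100\ell^2$, that $\Lambda\ge4b$, and that there are at most $\Lambda$ pairs $(a,b)$.

The search is carried out by \emph{agents}. An agent has a level $l\ge1$, an origin $(j_0,z_0)$ consisting of a block and a center, and an initially empty list of \emph{families}. When it is offered block $j$, it acts as follows.
\begin{enumerate}
\item It offers the block to its families, oldest first, until one takes it. A family offers the block to its awake members, lowest level first, until one takes it.
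\item If no family takes the block and $j_0<j<j_0+m_l$, then with probability $q_l$ the agent takes it and probes a uniformly random center $z$ with $\|z-z_0\|\le r_l$. A block that neither the agent nor any of its families takes is \emph{declined}.
\item If its own probe is a hit, the agent founds a family. The members are new agents of levels $1,\dots,l-1$, all with origin $(j,z)$.
\end{enumerate}
The \emph{count} of a family is the number of hits made so far by its members and their descendants, plus one for the founding hit. The member of level $i$ is \emph{awake} once the count is at least $2^i/(4\Lambda)$. Every block is offered to a root agent of level $\ell$ and origin $(0,0)$.

Thus each hit starts a search at the same center, which lasts longer and spreads further as its hits accumulate.

\textbf{Algorithm}: BLS arranges improvers in $S$ \emph{lanes}, each lane serving as the baseline of the next. Let $S$ be the largest integer with $\Sigma:=\sum_{s=1}^S(1+\theta)^{s-1}\le T$, and let $\pi_s=(1+\theta)^{s-1}/\Sigma$. Then $1\le\pi_1T\le3$ and $S\le\Lambda^8$. Let $\tau_s$ be the least power of four that is at least $\pi_sT$.

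\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{$T,d,\nu,L,R$.}
Give each lane $s$ an independent random seed. Lane $s$ runs an improver of horizon $\tau_s$, restarted after every $\tau_s$ of its own rounds\;
\For{$t=1,\dots,T$}{
Set $x_t^0=0$. For $s=1,\dots,S$, let $x_t^s$ be the action that lane $s$ would play in its next round if shown the baseline $x_t^{s-1}$\;
Draw $s_t\sim\pi$ independently and play $x_t=x_t^{s_t}$\;
Pass $\bar y_t$ to lane $s_t$, which advances by one round. The other lanes do not change\;
}
\caption{Boosted Local Search (BLS)}
\end{algorithm}

The analysis has three steps. \textbf{(I)} We show that the search pays for its probes, and that it keeps probing in the presence of a slowly moving target. \textbf{(II)} We extract such a target from any comparator that beats the baseline, which shows that the improver gains a fraction $\theta$ of the comparator's advantage. \textbf{(III)} We show that the lanes turn this fraction into a regret bound.

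\section{Guarantees for the Local Search}

This section carries out steps \textbf{(I)} and \textbf{(II)}. The baseline sequence is fixed throughout.

\textbf{From rewards to hits.} Draw the noise and the internal randomness of all possible probes in advance. For every block $j$ and center $z$, this defines the gain $X(j,z)$ of probing $z$ in block $j$ and the outcome $\hit(j,z)\in\{0,1\}$. These are independent of the randomness of the agents.

\begin{lemma}\label{lem:probe}
Fix $(a,b)$. With probability at least $1-T^{-2}$, the following hold for all $(j,z)$.
\begin{enumerate}
\item[(i)] $X(j,z)\ge\Lambda\sqrt n\,\big(2\Lambda^4\hit(j,z)-1\big)$.
\item[(ii)] If some $x\in C_z$ satisfies $\sum_{t\in\text{block }j}(g_t(x)-g_t(\bar x_t))\ge\Lambda^6\sqrt n$, then $\hit(j,z)=1$.
\end{enumerate}
\end{lemma}

\textbf{Following a trail.} Now fix an arbitrary table $\hit(\cdot,\cdot)$. A \emph{trail} is a set $\cG$ of blocks, with centers $(z_j)_{j\in\cG}$ such that $\hit(j,z_j)=1$. An \emph{$i$-piece} is a set of consecutive elements of $\cG$ in which any two satisfy $|j-j'|<m_i$ and $\|z_j-z_{j'}\|\le r_i$. Its price is
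\[
c_i=2^i/\Lambda\quad(i<i_0),\qquad c_i=2^i\Lambda^3\quad(i\ge i_0).
\]

\begin{theorem}\label{thm:search}
Fix a table and a trail that, for each $0\le i<\ell$, can be partitioned into $N_i$ $i$-pieces. Let $U$ be the number of probes and $H$ the number of hits. With probability at least $1-T^{-2}$,
\[
|\cG|-2\ell\sum_{i<\ell}c_iN_i\ \le\ U\ \le\ 8\Lambda^22^\ell+\Lambda^4H .
\]
\end{theorem}

\textbf{Proof Sketch for Theorem \ref{thm:search}.} We do not prove that the search stays on the trail, since decoys may draw it away. We prove that few blocks of the trail are left \emph{without any probe}. This suffices, because the upper bound on $U$ turns probes into hits wherever they are made. Older families have priority, so the blocks available to a new family do not depend on its own behavior. Either few trail blocks are available, and little is lost, or a hit on the trail starts a family whose members wake one after another and cover it. The loss grows only additively with the level. The full proof is in Appendix~\ref{app:search}.

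\begin{theorem}\label{thm:weak}
Run an improver of horizon $\tau$ on a fixed set of at most $\tau$ rounds with a fixed baseline. For every $u$, every $h\in(0,1]$ and every $\varepsilon\ge h^\nu$,
\[
\E\sum_t\big(g_t(x_t)-g_t(\bar x_t)\big)\ \ge\ \theta\sum_t\big(g_t(u_t)-g_t(\bar x_t)\big)-4\Lambda^4\Big(\tau\varepsilon+\frac{W_u(h)}{\varepsilon}\Big).
\]
\end{theorem}

\textbf{Proof Sketch for Theorem \ref{thm:weak}.} We subdivide time for as long as the comparator's advantage remains detectable, and select the block length that carries most of it. The blocks of that length form a trail. Maximality bounds the number of pieces at low levels, and $W_u(h)$ bounds it at high levels. The full proof is in Appendix~\ref{app:weak}.

\section{Dynamic Regret}

We now carry out step \textbf{(III)}. Assumption~\ref{as:smooth} is in force, and all statements concern the same algorithm.

\begin{theorem}\label{thm:oracle}
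For every $u\in D^T$, BLS satisfies
\[
\E R_T(u)\le C\log^{31}T\cdot\inf_{0<h\le1}\big\{Th^\nu+h^{-\nu}W_u(h)\big\}.
\]
\end{theorem}

\textbf{Proof Sketch for Theorem \ref{thm:oracle}.} A lane never affects the lanes below it, so its baseline is oblivious. By Theorem~\ref{thm:weak}, lane $s$ multiplies the regret of its baseline by $1-\theta$ and adds an error proportional to $\pi_s^{-1/2}$. The shares grow slowly enough that its regret is also proportional to $\pi_s^{-1/2}$. As it is played with probability $\pi_s$, it contributes in proportion to $\sqrt{\pi_s}$. The full proof is in Appendix~\ref{app:boost}.

\textbf{Regret bound in terms of the movement profile.} Define
\[
\Phi_T(r,N)=\min\Big\{Tr^{\bar\nu},\ \sqrt{TN}+(r^dN)^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\Big\}.
\]
The first entry is the cost of ignoring moves of length $r$. The second is the cost of solving $N$ stationary problems on cubes of side $r$.

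\begin{theorem}\label{thm:main}
For any sequence $x^*$ of maximizers, BLS satisfies
\[
\E R_T\le C\log^{31}T\cdot\sup_{0<r\le1}\Phi_T\big(r,N_{x^*}(r)\big).
\]
\end{theorem}

\textbf{Order analysis of regret bound.} The theorem and the next two corollaries are proved in Appendices~\ref{app:main} and \ref{app:cor}.

\begin{corollary}\label{cor:path}
Let $0\le P\le T$.
\begin{enumerate}
\item[(i)] If $\Var_p(x^*)\le P$ for some $p\ge1$, then, with $\alpha=\max\{d/\nu,\,p/\bar\nu\}$,
\[
\E R_T=\tilde O\Big(T^{\frac{\nu+d}{2\nu+d}}+P^{\frac1{2+\alpha}}T^{\frac{1+\alpha}{2+\alpha}}\Big).
\]
\item[(ii)] For every comparator $u$ of path length at most $P$,
\[
\E R_T(u)=\tilde O\Big((1+P)^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+P^{2/5}T^{3/5}\Big).
\]
\end{enumerate}
For the Mat\'ern kernel and Gaussian noise, both rates are minimax optimal up to logarithmic factors, even if $p$ and $P$ are known.
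\end{corollary}

\begin{remark}
If $\|x_t^*-x_s^*\|\le C(|t-s|/T)^{1/p}$, then $\Var_p(x^*)=O(1)$. For $\nu\le2$ and $p\le d$, the regret then has the stationary order. This includes a maximizer that traverses Hilbert's space-filling curve. For Lipschitz bandits, (ii) gives $\tilde O((1+P)^{\frac1{d+2}}T^{\frac{d+1}{d+2}})$. For the Squared Exponential kernel and $P\ge1$, running BLS with $\nu=2d$ gives $\tilde O(P^{2/5}T^{3/5})$.
\end{remark}

\begin{corollary}\label{cor:budget}
With $V_T=\sum_{t<T}\|f_{t+1}-f_t\|_\infty$, BLS satisfies
$\E R_T=\tilde O\big(T^{\frac{\nu+d}{2\nu+d}}+V_T^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}\big)$.
\end{corollary}

\begin{remark}
This matches the lower bound of \citet{iwazakitakeno} and \citet{cai} without knowledge of $V_T$. Since $V_T\le B_T$ when $k(x,x)\le1$, it also applies to the RKHS-norm budget of \citet{deng}. We do not claim optimality for that smaller class.
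\end{remark}

\section{Lower Bounds on Dynamic Regret}

In this section the kernel is Mat\'ern-$\nu$, the noise is $\mathcal N(0,R^2)$ with $R>0$, and all functions have RKHS norm at most $B$. The proofs are in Appendix~\ref{app:lower}.

\textbf{Oblivious environments.} Every term of the supremum in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
Let $0<r\le1$ and $N\in\{1,\dots,T\}$. For every algorithm there is a sequence $(f_t)$ that changes at most $N-1$ times, has all its maximizers in one cube of side $r$, and satisfies $\E R_T\ge c\,\Phi_T(r,N)$.
\end{theorem}

Such a sequence has $N_{x^*}(r')\le N$ for $r'<r$ and $N_{x^*}(r')=1$ for $r'\ge r$. Theorems~\ref{thm:main} and \ref{thm:lower} therefore give a complete characterization. For \emph{every} non-increasing $\bar N:(0,1]\to\{1,\dots,T\}$, the minimax dynamic regret over the environments with $N_{x^*}\le\bar N$ is
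\[
\tilde\Theta\Big(\sup_{0<r\le1}\Phi_T\big(r,\bar N(r)\big)\Big),
\]
and BLS attains it for all $\bar N$ at once.

\textbf{Adaptive environments.} A peak that can step aside when it is queried is polynomially harder to find.

\begin{theorem}\label{thm:adaptive}
Let $d'=d+\frac d{d+1}$. For every algorithm there is a randomized environment, with $f_t$ depending on $x_1,\dots,x_{t-1}$, such that $\Var_1(x^*)\le1$ surely and $\E R_T\ge c\,T^{\frac{\nu+d'}{2\nu+d'}}$.
\end{theorem}

For $\nu\le2d$, this exceeds the oblivious rate $T^{\frac{\nu+d}{2\nu+d}}$ by a power of $T$.

\section{Conclusion}

We determined the minimax dynamic regret of Mat\'ern GP bandits in terms of the movement of the maximizer, and attained it without prior knowledge of that movement. Each move is charged only for the volume in which it takes place, so tracking can be as cheap as stationary optimization. The result concerns rates: the power of $\log T$ is large and unoptimized, and BLS is not proposed as a practical method. The proof also needs independent noise, rather than conditionally sub-Gaussian noise. Natural next questions are a practical algorithm with the same exponents and the exact rate in adaptive environments.

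\appendix
\section*{Appendix}

\section{List of notations}
\begin{itemize}
\item Movement: profile $N_u(r)$, $p$-variation $\Var_p(u)$, search volume $W_u(h)$.
\item Normalization: observation $\bar y_t$, mean $g_t$, $\Lambda=C_1\log^2T$, $\theta=\Lambda^{-7}$, $\bar\nu=\min(\nu,2)$.
\item Improver: horizon $\tau$, baseline $\bar x_t$, block length $n=4^a$, number of blocks $M$, resolution $h_b=2^{-b/\nu}$, $K=h_b^{-d}$.
\item Search: top level $\ell$, last level $i_0=b-a$ of radius zero, lifetime $m_i$, radius $r_i$, rate $q_i$, price $c_i$, number of probes $U$, number of hits $H$.
\item Boosting: number of lanes $S$, share $\pi_s$, horizon $\tau_s$, suggested action $x_t^s$.
\end{itemize}

\section{Proof of Probe Guarantees}\label{app:probe}

\subsection{Proof of Lemma \ref{lem:embed}}
Extend $f_t$ to $\mathbb R^d$, and write it as a Fourier integral. Let $w(\omega)=(1+\|\omega\|_2^2)^{-\nu-d/2}$. For $i<\nu$ we have $\int\|\omega\|_2^{2i}w(\omega)d\omega<\infty$. By Cauchy--Schwarz, the derivatives of order $i$ are continuous and bounded by $CB$.

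Let $j=\lceil\nu\rceil$. The Taylor remainder of $e^{\mathrm is}$ after degree $j-1$ is at most $2\min\{|s|^j,|s|^{j-1}\}$. By Cauchy--Schwarz again, for $\|x'-x\|\le r\le1$,
\begin{align*}
|f_t(x')-\mathcal T_xf_t(x')|^2
&\le CB^2\int\min\{(r\|\omega\|_2)^{2j},(r\|\omega\|_2)^{2j-2}\}\,w(\omega)\,d\omega\\
&\le CB^2\Big(r^{2j}+r^{2j}\int_1^{1/r}s^{2j-2\nu-1}ds+r^{2j-2}\int_{1/r}^\infty s^{2j-2\nu-3}ds\Big).
\end{align*}
Since $j-1<\nu\le j$, this is at most $CB^2r^{2\nu}\log(e/r)$. The spectral density of the Squared Exponential kernel is at most a constant times $w$ for every $\nu$, so the same argument applies to it. \qed

\subsection{The local learner}

The following result is standard. We include a proof because we need noise and misspecification together.

\begin{lemma}\label{lem:local}
Let $\cA$ be a finite set of arms whose features $\phi(x)$ span $\mathbb R^m$. In at most $n$ rounds, let rewards in $[-1,1]$ have fixed conditional means $g_t(x)$, each uniformly within $\zeta=C_2/\sqrt n$ of a linear function of $\phi(x)$. There is an algorithm such that, for $\delta\le1/3$, with probability at least $1-3\delta$,
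\[
\max_{x\in\cA}\sum_t\big(g_t(x)-g_t(x_t)\big)\le C\sqrt n\,\log(|\cA|/\delta),
\]
where $C$ depends only on $m$ and $C_2$.
\end{lemma}

\begin{proof}
By the Kiefer--Wolfowitz theorem, there is a distribution $p^*$ on $\cA$ with $\phi(x)^\top(\E_{p^*}\phi\phi^\top)^{-1}\phi(x)\le m$ for all $x$. Let $\gamma=1/(2\sqrt n)$ and $\eta=\gamma/(2m)\le1/4$. Draw $x_t$ from $p_t=(1-\gamma)\mu_t+\gamma p^*$, where $\mu_t(x)\propto\exp(\eta\sum_{s<t}\tilde g_s(x))$ and
\[
A_t=\E_{p_t}\phi\phi^\top,\quad v_t(x)=\phi(x)^\top A_t^{-1}\phi(x),\quad \hat g_t(x)=\phi(x)^\top A_t^{-1}\phi(x_t)\bar y_t,\quad \tilde g_t=\hat g_t+2\eta v_t .
\]
Both $v_t$ and $|\hat g_t|$ are at most $m/\gamma=1/(2\eta)$, so $|\eta\tilde g_t|\le1$. Writing $\E_t$ for the expectation given the past,
\[
\E_t\hat g_t^2\le v_t,\qquad \E_t\tilde g_t^2\le3v_t,\qquad |\E_t\hat g_t-g_t|\le\zeta(1+\sqrt{v_t}),\qquad \langle\mu_t,v_t\rangle\le2m .
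\]
Let $w_t=\langle\mu_t,e^{\eta\tilde g_t}\rangle$. Using $e^s\le1+s+s^2$ for $|s|\le1$, and $\eta\zeta\sqrt{v}-\eta^2v\le\zeta^2/4$, we get
\[
\E_te^{-\eta\tilde g_t(x)}\le e^{-\eta g_t(x)+C/n},\qquad \E_tw_t\le e^{\eta\langle\mu_t,g_t\rangle+C/n}.
\]
Apply Markov's inequality to the resulting supermartingales. With probability at least $1-2\delta$, for all $x$,
\[
\eta\sum_tg_t(x)\le\eta\sum_t\tilde g_t(x)+C+\log\frac{|\cA|}\delta,\qquad
\sum_t\log w_t\le\eta\sum_t\langle\mu_t,g_t\rangle+C+\log\frac1\delta .
\]
Telescoping gives $\eta\sum_t\tilde g_t(x)\le\sum_t\log w_t+\log|\cA|$. Finally, $\langle\mu_t,g_t\rangle\le\langle p_t,g_t\rangle+2\gamma$, and Azuma's inequality gives $\sum_t(\langle p_t,g_t\rangle-g_t(x_t))\le C\sqrt{n\log(1/\delta)}$ with probability at least $1-\delta$. Combining these bounds and dividing by $\eta$ proves the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}

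We first specify the learner used by a probe. By Assumption~\ref{as:smooth} and \eqref{eq:clip}, $C_z$ has a fixed net of at most $T^C$ points such that every $x\in C_z$ has a net point $x'$ with $|g_t(x)-g_t(x')|\le C/T$ for all $t$. The arms are the net points and one further arm, which plays $\bar x_t$. The features of a net point are the monomials of degree less than $\nu$. The further arm has a coordinate of its own. We restrict to the span of these features.

On $C_z$, the function $g_t$ is within $Ch_b^\nu+1/T$ of the polynomial $\mathcal T_zf_t/Y$, because $\log(e/h_b)\le CY$. Since $h_b^\nu=2^{-b}\le n^{-1/2}$ and $n\le4T$, Lemma~\ref{lem:local} applies with constant $m$ and $C_2$.

Fix $(j,z)$, let $\xi_t=\pm1$ be the coins, and let $\hat X$ be the score. We have $X=\sum_{t:\xi_t=1}(g_t(x_t)-g_t(\bar x_t))$. For any fixed $C'$ and large $C_1$, each of the following holds with probability at least $1-T^{-C'}$.
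\begin{itemize}
\item $X\ge-\Lambda\sqrt n$. This is Lemma~\ref{lem:local} for the further arm, conditionally on the coins.
\item Under the hypothesis of (ii), $X\ge\frac12\Lambda^6\sqrt n-\Lambda\sqrt n$. This follows from Lemma~\ref{lem:local} for a net point next to $x$, and Hoeffding's inequality for the coins.
\item $|\hat X-X|\le\Lambda\sqrt n$. Indeed, $\hat X-X=\sum_t\xi_t\big(g_t(\bar x_t)+\bar y_t-g_t(x_t)\big)$ is a sum of martingale differences bounded by $3$.
\end{itemize}
There are at most $2^d\tau^2$ pairs $(j,z)$, so a union bound applies. A hit then has $X\ge2\Lambda^5\sqrt n$, which with the first item gives (i). Under the hypothesis of (ii), $\hat X\ge(\frac12\Lambda^5-2)\Lambda\sqrt n$, which exceeds the threshold for a hit. \qed

\section{Proof of the Search Guarantee}\label{app:search}

We prove Theorem~\ref{thm:search}. Name each non-root agent by its founder, the block in which its family was founded, and its level. For every possible name and block, draw the randomness of step 2 in advance and independently. We call these variables the \emph{coins} of the agent. By induction on $l$, an agent of level $l$ has at most $(M\ell)^l$ possible descendants, including itself. For large $C_1$,
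\begin{equation}\label{eq:union}
2(M\ell)^\ell e^{-\Lambda}\le T^{-2}.
\end{equation}

\subsection{Hits pay for probes}

Call an agent of level $i$ \emph{frugal} if it makes at most $8\Lambda^22^i$ probes of its own. It can make them in fewer than $m_i$ blocks, and $q_im_i\le4\Lambda^22^i$. By Chernoff's bound, it fails to be frugal with probability at most $e^{-\Lambda}$. So all agents are frugal with probability at least $1-(M\ell)^\ell e^{-\Lambda}$.

Consider a family $F$ at any time, with current count $H_F$, and suppose that all agents below it are frugal. Its awake members have $2^i\le4\Lambda H_F$. Together they have made at most $64\Lambda^3H_F$ probes of their own. The same applies to each family below $F$. Levels strictly decrease along a line of descent, so each hit is counted by at most $\ell$ families. Including the founding probe, we obtain
\begin{equation}\label{eq:pay}
\#\{\text{probes of $F$ and its descendants}\}\le1+64\ell\Lambda^3H_F\le\Lambda^4H_F .
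\end{equation}
Summing over all families in the same way, and adding the root's own probes, gives $U\le8\Lambda^22^\ell+\Lambda^4H$.

\subsection{Few blocks of the trail are declined}

Assume that $\cG$ is not empty. For $i<\ell$, let $\cP_i$ be the common refinement of the given partitions of levels $i,\dots,\ell-1$, and let $\cP_\ell=\{\cG\}$. These partitions are nested, and $\cP_i$ consists of $i$-pieces. Since $m_0=1$, $\cP_0$ consists of singletons.

For each $i<\ell$, place a mass $c_i$ on the last element of every piece of $\cP_i$. Write $c(V)$ for the total mass of $V\subseteq\cG$. Since $|\cP_i|\le\sum_{i'\ge i}N_{i'}$ and $c_{i+1}\ge2c_i$,
\begin{equation}\label{eq:mass}
c(\cG)\le2\sum_{i<\ell}c_iN_i .
\end{equation}
For $j\in\cG$, let $V_i(j)$ be the set of elements $j'\ge j$ in the piece of $\cP_i$ containing $j$. Then $\{j\}=V_0(j)\subseteq V_1(j)\subseteq\cdots$, and $c(V_i(j))\ge c_i$ for $i<\ell$.

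\begin{lemma}\label{lem:track}
Let an agent of level $l$ and origin $(j_0,z_0)$ be offered a fixed set $O$ of blocks. Let $V$ be a fixed set of the form $V_l(\cdot)$, all of whose elements $j$ satisfy $j_0<j<j_0+m_l$ and $\|z_j-z_0\|\le r_l$. Consider the event that the agent and its descendants are frugal, and yet it declines more than $l\,c(V)$ blocks of $V\cap O$. This event has probability at most $\delta_l=(M\ell)^le^{-\Lambda}$.
\end{lemma}

\begin{proof}
We use strong induction on $l$; for $l=1$ the argument needs no induction hypothesis. The set $V$ is a disjoint union of at most $M$ sets of the form $V_{l-1}(\cdot)$. Fix one of them, $V'$. It suffices to show that, under frugality and outside an event of probability $\ell\delta_{l-1}$, at most $l\,c(V')$ blocks of $V'\cap O$ are declined.

\emph{Step 1: available blocks.} Let $\cF_j$ be generated by the agent's own coins for blocks before $j$, and by all coins, for all blocks, of the possible families that it founds before $j$ and of their descendants. Let $O_j$ be the set of blocks $j'\ge j$ in $O$ that are not taken by the agent's families founded before $j$. Older families have priority and the table is fixed, so these families are unaffected by all other coins. Hence the whole set $O_j$ is $\cF_j$-measurable. Every declined block $j'\ge j$ lies in $O_j$.

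Call $j\in V'$ \emph{poor} if, for some $0\le i\le l-2$,
\begin{equation}\label{eq:poor}
|O_j\cap V_i(j)|<(l-1)\,c(V_i(j))+c_i/2 .
\end{equation}
This property is also $\cF_j$-measurable.

\emph{Step 2: a scan of $V'$.} Start at the first element of $V'$. At the current element $j$, apply the first rule that fits.
\begin{enumerate}
\item If $j\notin O_j$, move to the next element. Block $j$ is not declined.
\item If $j$ is poor, take the least $i$ in \eqref{eq:poor} and skip all of $V_i(j)$. At most $(l-\frac12)\,c(V_i(j))$ of the skipped blocks are declined.
\item Otherwise $j$ is a \emph{trial}. It succeeds if the agent itself probes $z_j$ in block $j$. Stop after a success, and move to the next element after a failure.
\end{enumerate}
Whether $j$ is a trial is $\cF_j$-measurable. Given $\cF_j$, a trial succeeds with probability at least some $p$, as follows.

If $l\le i_0$, then $r_l=0$ and we can take $p=q_l$. Either $p=1$, or $p\,c_{l-1}/2=\Lambda$. If $l>i_0$, at most $11^d\kappa_l$ centers lie within distance $r_l$ of $z_0$. Since $\kappa_l\le2^l$, we can take $p=11^{-d}2^{-l}$, and then $p\,c_{l-1}/2=11^{-d}\Lambda^3/4\ge\Lambda$.

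In both cases, except with probability $e^{-\Lambda}$, there are at most $c_{l-1}/2\le c(V')/2$ failed trials.

\emph{Step 3: after a success.} Suppose that the trial $j$ succeeds. The probe is a hit, so it founds a family $F$ with origin $(j,z_j)$. This family is offered exactly the blocks $O_j\setminus\{j\}$. We prove the following by induction on $i=0,\dots,l-1$.
\begin{quote}
$(\ast_i)$ The founding probe and the members of levels at most $i$, with their descendants, take all but at most $(l-1)\,c(V_i(j))$ blocks of $O_j\cap V_i(j)$.
\end{quote}
The founding probe gives $(\ast_0)$. Assume $(\ast_i)$ with $i\le l-2$. As $j$ is not poor, at least $c_i/2$ blocks of $V_i(j)$ are taken in this way.

If $i<i_0$, all agents involved have radius zero, so they all probe $z_j$. The trail is constant at $z_j$ on $V_i(j)$, so all these probes are hits. If $i\ge i_0$, then \eqref{eq:pay} shows that the count of $F$ reaches $\Lambda^{-4}c_i/2$. In both cases, the count is at least $2^i/(2\Lambda)$ after the last block of $V_i(j)$. The member of level $i+1$ is therefore awake from then on.

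Let $V''=V_{i+1}(j)\setminus V_i(j)$. If it is empty, $(\ast_{i+1})$ follows. Otherwise it has the form $V_{i+1}(\cdot)$. It lies in the same $(i+1)$-piece as $j$, so it is within the lifetime and radius of the member of level $i+1$. That member is offered every block of $O_j\cap V''$ that the lower members decline.

The waking time of this member depends only on the lower members, because all others are asleep until then. The lower members also have priority afterwards. So its entire offer set is determined by $\cF_j$, the founder's coin at $j$, and the coins of the lower members and their descendants. Conditionally on these, the lemma for level $i+1\le l-1$ applies. Except with probability $\delta_{i+1}$, the member declines at most $(i+1)\,c(V'')$ blocks of $V''$. This proves $(\ast_{i+1})$.

\emph{Step 4: summation.} The part of $V'$ from the successful trial onwards is $V_{l-1}(j)$. By $(\ast_{l-1})$, at most $(l-1)\,c(V_{l-1}(j))$ of its blocks are declined. This set, if there is a success, and the skipped sets are disjoint. Adding the failed trials, at most $(l-\frac12)\,c(V')+\frac12c(V')=l\,c(V')$ blocks are declined. The exceptional probability is at most $e^{-\Lambda}+\sum_{i=1}^{l-1}\delta_i\le\ell\delta_{l-1}$.
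\end{proof}

Apply Lemma~\ref{lem:track} to the root, with $O=\{1,\dots,M\}$ and $V=\cG$. Every block that the root does not decline contains a probe, so $U\ge|\cG|-\ell\,c(\cG)$. Together with \eqref{eq:union} and \eqref{eq:mass}, this proves Theorem~\ref{thm:search}. \qed

\section{Proof of Regret Bound}

\subsection{Proof of Theorem \ref{thm:weak}}\label{app:weak}

Renumber the rounds and pad them to length $\tau$ with zero rewards, repeating the last value of $u$. This changes none of the quantities in the theorem. Let $\Adv(J)=\sum_{t\in J}(g_t(u_t)-g_t(\bar x_t))$, let $\Adv$ be the sum over all rounds, and let $\Psi=\tau\varepsilon+W_u(h)/\varepsilon$.

We have $1\le\tau\varepsilon_0\le\Psi$. The second inequality is clear if $\varepsilon\ge\varepsilon_0$. Otherwise $W_u(h)/\varepsilon\ge\varepsilon^{-1-d/\nu}\ge\varepsilon_0^{-1-d/\nu}=\tau\varepsilon_0$.

\emph{Step 1: every pair $(a,b)$ is safe.} Condition on the table and apply Theorem~\ref{thm:search}. On its event and that of Lemma~\ref{lem:probe}, the gain is at least
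\begin{equation}\label{eq:gain}
\Lambda2^a(2\Lambda^4H-U)\ \ge\ \Lambda2^a(U-16\Lambda^22^\ell)\ \ge\ \Lambda2^aU-32\Lambda^3\Psi .
\end{equation}
Here we used $2^{a+\ell}\le2\sqrt{\tau K}\le2\tau\varepsilon_0$. The gain always lies in $[-2\tau,2\tau]$, so the exceptional events cost at most $4\tau\cdot2T^{-2}\le8$ in expectation. If $\varepsilon>1$, then $\Adv\le2\tau\le2\Psi$, and the theorem follows from $U\ge0$.

Now let $\varepsilon\le1$. Let $b$ be the largest integer with $2^{-b}\ge\max\{\varepsilon,\varepsilon_0\}$, and put $W=W_u(h_b)$. Since $h_b\ge h$,
\[
\Psi_b:=\tau2^{-b}+2^bW\le3\Psi .
\]

\emph{Step 2: choice of $a$.} Start from the $\tau4^{-b}$ consecutive intervals of length $4^b$. Call an interval $J$ \emph{broken} if $u$ is not constant on it. Call it \emph{good} if $u$ is constant on it and $\Adv(J)\ge\Lambda^6\sqrt{|J|}$. Split each broken or good interval into four equal parts, and repeat on the parts. Singletons are never split.

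Let $\sigma_a$ be the number of split intervals of length $4^a$. Choose $a\in\{0,\dots,b\}$ to maximize $2^a\sigma_a$, and call the maximum $\mu$. The intervals at which the process stops partition the rounds, and each has $\Adv(J)<\Lambda^6\sqrt{|J|}$. Each is an initial interval or a quarter of a split one. Therefore
\begin{equation}\label{eq:adv}
\Adv\le\Lambda^6\big(\tau2^{-b}+2b\mu\big)\le\Lambda^6\Psi_b+\Lambda^7\mu/2 .
\end{equation}

\emph{Step 3: the trail.} Partition the rounds into $N_u(h_b)$ \emph{stays}, on each of which $u$ has diameter at most $h_b$. Assign to each stay a center within $h_b$ of its first point. Its cell contains $u_t$ throughout the stay.

Let $\cG$ consist of the good intervals of length $4^a$ met in Step 2, viewed as blocks. Let $z_j$ be the center of the stay containing the first round of block $j$. On the event of Lemma~\ref{lem:probe}, this is a trail. At most $N_u(0)$ intervals of a given length are broken, so $|\cG|\ge\sigma_a-W$.

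\emph{Step 4: counting pieces.} For $i<i_0$, cut $\cG$ according to the stay and to the enclosing interval of length $4^{a+i}$. The parts are $i$-pieces. All these enclosing intervals were split, so maximality of $\mu$ gives $N_i\le\sigma_{a+i}+W\le2^{-i}\sigma_a+W$. Hence
\[
2^a\sum_{i<i_0}c_iN_i\le(\ell\mu+\Psi_b)/\Lambda .
\]

For $i_0\le i<\ell$, let $r=h_b\kappa_i^{1/d}\in[h_b,1]$. Partition the rounds into $N_u(r)$ intervals on which $u$ has diameter at most $r$, using the stays when $i=i_0$. Cut $\cG$ according to the interval containing the first round of each block, and also after every $\lceil m_i\rceil$ blocks of time. Within a part, the centers coincide if $i=i_0$, and differ by at most $r+4h_b\le r_i$ otherwise. So $N_i\le N_u(r)+M/m_i$.

We have $2^iM/m_i\le M2^{-i_0}$. If $\kappa_i=2^{i-i_0}$, then $2^iN_u(r)=2^{i_0}(r/h_b)^dN_u(r)\le2^{i_0}W$. Otherwise $\kappa_i=K$ and $r=1$, and $2^iN_u(r)=2^i\le\sqrt{MK}\le M2^{-i_0}$. In both cases $2^{a+i}N_i\le2\Psi_b$. Hence
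\[
2^a\sum_{i_0\le i<\ell}c_iN_i\le2\ell\Lambda^3\Psi_b .
\]

\emph{Step 5: conclusion.} For this pair $(a,b)$, Theorem~\ref{thm:search} and $\Lambda\ge100\ell^2$ give
\[
2^aU\ \ge\ \mu-\Psi_b-\frac{2\ell}{\Lambda}(\ell\mu+\Psi_b)-4\ell^2\Lambda^3\Psi_b\ \ge\ \frac\mu2-\Lambda^4\Psi_b .
\]
The pair is drawn with probability at least $1/\Lambda$, and $U\ge0$ for every pair. By \eqref{eq:gain} and then \eqref{eq:adv}, the expected gain is at least
\[
\frac\mu2-\Lambda^4\Psi_b-32\Lambda^3\Psi-8\ \ge\ \theta\,\Adv-4\Lambda^4\Psi .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:boost}

Fix $h$, and let $\Psi=Th^\nu+h^{-\nu}W_u(h)\ge2\sqrt T$. Put $A=32\Lambda^4\Psi$ and
\[
\rho_s=\E\sum_{t=1}^T\big(g_t(u_t)-g_t(x_t^s)\big).
\]
Condition on the sequence $(s_t)$, on the seeds of lanes $1,\dots,s-1$, and on the noise in the rounds of those lanes. This fixes the entire sequence $x^{s-1}$. It does not affect the seed of lane $s$ or the noise in its rounds. So Theorem~\ref{thm:weak} applies to each run of the improver in lane $s$.

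Take $\varepsilon=h^\nu/\sqrt{\pi_s}$. Since $\tau_s\le4\pi_sT$, the error term of each run is at most $16\Lambda^4\sqrt{\pi_s}\,\Psi$. The expected number of runs is at most $1+\pi_sT/\tau_s\le2$. Therefore
\[
\E\sum_{t:s_t=s}\big(g_t(x_t^s)-g_t(x_t^{s-1})\big)\ \ge\ \theta\,\E\sum_{t:s_t=s}\big(g_t(u_t)-g_t(x_t^{s-1})\big)-A\sqrt{\pi_s}.
\]
Because $s_t$ is independent of $(x_t^0,\dots,x_t^S)$, this reads $\pi_s(\rho_{s-1}-\rho_s)\ge\theta\pi_s\rho_{s-1}-A\sqrt{\pi_s}$. Thus
\[
\rho_s\le(1-\theta)\rho_{s-1}+A/\sqrt{\pi_s}.
\]
Put $\pi_0=\pi_1/(1+\theta)\le3/T$. Then $\rho_0\le2T\le2A/(\theta\sqrt{\pi_0})$. Since $(1-\theta)\sqrt{1+\theta}\le1-\theta/2$, induction gives $\rho_s\le2A/(\theta\sqrt{\pi_s})$ for all $s$. Using the independence of $s_t$ once more,
\[
\E\sum_t\big(g_t(u_t)-g_t(x_t)\big)=\sum_{s=1}^S\pi_s\rho_s\le\frac{2A}\theta\sqrt S\le64\Lambda^{15}\Psi .
\]
By \eqref{eq:clip}, $\E R_T(u)\le Y(64\Lambda^{15}\Psi+2)\le C\Psi\log^{31}T$. \qed

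\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two facts about rounding a comparator. Suppose that $\|v_t-u_t\|\le w\le1$ for all $t$. Then
\begin{equation}\label{eq:round1}
N_v(r)\le N_u(r/2)\qquad\text{for }r\ge4w .
\end{equation}
Moreover, by Assumption~\ref{as:smooth},
\begin{equation}\label{eq:round2}
\big|f_t(v_t)-f_t(u_t)-\nabla f_t(u_t)^\top(v_t-u_t)\big|\le Cw^{\bar\nu}\log(e/w),
\end{equation}
where the gradient term is omitted if $\nu\le1$.

Let $u=x^*$, and define $\varepsilon$ by $T\varepsilon=2\sup_r\Phi_T(r,N_u(r))$. Taking $r=1$ shows that $\varepsilon\ge T^{-1/2}$. Put $h=4\varepsilon^{1/\nu}$ and $w=\varepsilon^{1/\bar\nu}$. If $h>1$, the bound $R_T\le2LT$ suffices. Otherwise $4w\le h\le1$.

For $r\ge w$ we have $Tr^{\bar\nu}\ge T\varepsilon>\Phi_T(r,N_u(r))$. So the second entry of the minimum is at most $T\varepsilon$, which gives
\begin{equation}\label{eq:profile}
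N_u(r)\le T\varepsilon^2,\qquad r^dN_u(r)\le T\varepsilon^{2+d/\nu}\qquad(w\le r\le1).
\end{equation}

Partition the rounds into $N_u(w)$ intervals on which $u$ has diameter at most $w$. On each interval define a constant point $v$, one coordinate at a time. If that coordinate of $u$ equals $0$ or $1$ somewhere in the interval, use that value; it cannot take both. Otherwise use its first value. Then $\|v_t-u_t\|\le w$.

If $\nu>1$, the gradient term in \eqref{eq:round2} vanishes. In a coordinate where $u_t$ is interior, the partial derivative is zero because $u_t$ is a maximizer. In every other coordinate, $v_t$ and $u_t$ agree. For all $\nu$ we therefore have $R_T\le R_T(v)+CT\varepsilon\log T$.

By \eqref{eq:round1} and \eqref{eq:profile}, $W_v(h)\le T\varepsilon^2+(2/h)^dT\varepsilon^{2+d/\nu}\le2T\varepsilon^2$. Theorem~\ref{thm:oracle} now gives $\E R_T(v)\le CT\varepsilon\log^{31}T$. \qed

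\subsection{Proof of Corollaries \ref{cor:path} and \ref{cor:budget}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:path}]
Let $\varepsilon=\max\{T^{-\nu/(2\nu+d)},(P/T)^{1/(2+\alpha)}\}\le1$. Then $1\le T\varepsilon^{2+d/\nu}$ and $P\le T\varepsilon^{2+\alpha}$. Suppose that $\Var_p(u)\le P$ and $\varepsilon^{1/\bar\nu}\le r\le1$. By \eqref{eq:pvar},
\begin{equation}\label{eq:profile2}
N_u(r)\le2T\varepsilon^2,\qquad r^dN_u(r)\le1+Pr^{d-p}\le2T\varepsilon^{2+d/\nu}.
\end{equation}
For the last step, use $\alpha\ge d/\nu$ if $p\le d$, and $\alpha+(d-p)/\bar\nu\ge d/\nu$ if $p>d$. For smaller $r$ we have $Tr^{\bar\nu}\le T\varepsilon$. Thus $\Phi_T(r,N_u(r))\le CT\varepsilon$ for all $r$, and Theorem~\ref{thm:main} gives (i).

For (ii), take $p=1$, so that $\alpha=\max\{d/\nu,1/2\}$ and the claimed rate has order $T\varepsilon$. Put $h=4\varepsilon^{1/\nu}$, which we may again assume is at most $1$, and $w=1/\lceil\varepsilon^{-1/\bar\nu}\rceil$. Draw one variable $\xi$ uniformly from $[0,1)$, independently of everything else. Define $v_t=w\lfloor u_t/w+\xi\rfloor$ coordinatewise. Then
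\[
v_t\in D,\qquad \|v_t-u_t\|\le w,\qquad \E v_t=u_t,\qquad \Pr(v_{t+1}\ne v_t)\le d\|u_{t+1}-u_t\|/w .
\]
Hence $\E N_v(0)\le1+dP/w\le CT\varepsilon^2$. By \eqref{eq:round1} and \eqref{eq:profile2}, $\E W_v(h)\le CT\varepsilon^2$. The gradient term in \eqref{eq:round2} has mean zero. Applying Theorem~\ref{thm:oracle} conditionally on $\xi$ gives $\E R_T(u)=\tilde O(T\varepsilon)$.

For optimality, note that the sequences of Theorem~\ref{thm:lower} have $\Var_p(x^*)\le(N-1)r^p$. Taking $r=1$ and $N=\min\{T,\lfloor P\rfloor+1\}$ gives regret at least $c(1+P)^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}$. For $P>0$, let $\varepsilon'=(P/T)^{1/(2+p/\bar\nu)}$, and take $r=(\varepsilon')^{1/\bar\nu}$ and $N=\lceil T\varepsilon'^2\rceil$. Then $(N-1)r^p\le P$, and the regret is at least $cT\varepsilon'$. These two bounds match (i), and match (ii) with $u=x^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
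Let $\varepsilon=\max\{T^{-\nu/(2\nu+d)},(V_T/T)^{\nu/(3\nu+d)}\}$; we may assume $\varepsilon\le1$. Start a new interval whenever the variation since the start of the current one exceeds $\varepsilon$. There are at most $1+V_T/\varepsilon$ intervals. On each, let $u$ be a maximizer of its first function. Then $R_T\le R_T(u)+2T\varepsilon$. For $h=\varepsilon^{1/\nu}$ we have $W_u(h)\le2(1+V_T/\varepsilon)h^{-d}\le4T\varepsilon^2$. Theorem~\ref{thm:oracle} completes the proof.
\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to $1$ only at the origin. The \emph{bump} on a cube with center $z$ and side $2h\le1$ is $c_0h^\nu\psi((\cdot-z)/h)$. After a change of variables, its squared Sobolev norm is
\[
c_0^2\int|\hat\psi(\omega)|^2(h^2+\|\omega\|_2^2)^{\nu+d/2}d\omega .
\]
So its RKHS norm is at most $B$ for a sufficiently small constant $c_0$.

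\subsection{Proof of Theorem \ref{thm:lower}}

Use $N$ segments of $n=\lfloor T/N\rfloor$ rounds, and keep the last function in any remaining rounds. Draw the function of each segment independently from a prior. Since $T/2\le Nn\le T$, it suffices to find a prior under which every algorithm has expected regret at least
\begin{equation}\label{eq:target}
c\,n\min\big\{r^{\bar\nu},\ n^{-1/2}+(r^d/n)^{\frac\nu{2\nu+d}}\big\}
\end{equation}
in one segment. Note that $(r^d/n)^{\nu/(2\nu+d)}\ge n^{-1/2}$ exactly when $nr^{2\nu}\ge1$.

\emph{Case 1: $nr^{2\nu}\ge1$ or $\nu\le2$.} Let $j=\lceil(nr^{2\nu})^{1/(2\nu+d)}\rceil+1\ge2$. Divide $[0,r]^d$ into $K=j^d$ cubes of side $2h=r/j$, and place a bump on a uniformly random one. We have $nh^{2\nu}\le K$.

Let $n_i$ be the number of queries in the support of bump $i$. Write $\E_i$ for the expectation under that bump and $\E_0$ under the zero function. The divergence from the latter law to the former is at most $c_0^2h^{2\nu}\E_0n_i/(2R^2)$. By the Pinsker and Cauchy--Schwarz inequalities, for $c_0\le R/2$,
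\[
\frac1K\sum_i\E_in_i\le\frac nK+\frac{nc_0h^\nu}{2R}\sqrt{\frac nK}\le\frac{3n}4 .
\]
So the regret is at least $c_0nh^\nu/4$. If $nr^{2\nu}\ge1$, then $h^\nu\ge c(r^d/n)^{\nu/(2\nu+d)}$. Otherwise $j=2$ and $\nu=\bar\nu$, so $h^\nu\ge cr^{\bar\nu}$. In both situations \eqref{eq:target} holds.

\emph{Case 2: $nr^{2\nu}<1$ and $\nu>2$.} Let $h=\frac12\min\{r,n^{-1/4}\}$, and let $z_\pm$ be the center of $D$ shifted by $\pm h$ in the first coordinate. Use the two functions $f_\pm(x)=c_0\exp(-\|x-z_\pm\|_2^2)$ with equal probability. Their norms are at most $B$ for small $c_0$. Writing $s(x)$ for the first coordinate of $x$ minus $1/2$,
\[
f_\pm(z_\pm)-f_\pm(x)\ge\tfrac{c_0}2\,(s(x)\mp h)^2,\qquad |f_+(x)-f_-(x)|\le4c_0h|s(x)| .
\]
Let $\mathcal R_\pm$ be the expected regrets. Suppose that $\mathcal R_+\le c_0nh^2/2$. Then $\E_+\sum_ts(x_t)^2\le4nh^2$, so the divergence between the two laws is at most $32c_0^2nh^4/R^2\le1/2$ for small $c_0$. Their total variation distance is then at most $1/2$.

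A query with $s\le0$ costs at least $c_0h^2/2$ under $f_+$, and a query with $s>0$ costs as much under $f_-$. Hence $\mathcal R_++\mathcal R_-\ge c_0nh^2/4$. This inequality also holds if the supposition fails, and it implies \eqref{eq:target}. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}

Let $j=\lceil T^{1/((d+1)(2\nu+d'))}\rceil+31$, noting that $(d+1)d'=d(d+2)$. Put $K=j^d$ and $G=K^d\ge32$. Partition $D$ into $G$ cubes of side $1/K$, called \emph{groups}. Partition each group into $K$ cubes of side $2h=j^{-d-1}$, called \emph{sites}. Set
\[
\beta=\exp(c_0^2h^{2\nu}/R^2)-1,\qquad N=\lceil8T/G\rceil\le T/2 .
\]
The choice of $j$ gives $h^{2\nu}T/G\le K^2$. For small $c_0$, we therefore have $\beta\le1$ and $\beta N\le K^2/200$.

For a given group, place a bump on a uniformly random site. After each query in the site carrying the bump, redraw its site uniformly within the group with probability $\beta$. The actual environment stops after $K$ redraws, so its path length is at most $1$. We first analyze the version with unlimited redraws. We stop the experiment at the $N$th query in the group, or at time $T$ if that is earlier.

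Let $Z$ be the likelihood ratio of the history with respect to the zero function. Let $w_i$ be $Z$ times the posterior probability that the bump is at site $i$. Then $Z=\sum_iw_i$, and $Q=\sum_iw_i^2-Z^2/K$ is nonnegative. Initially $Z=1$ and $Q=0$. Queries outside the group change nothing.

Consider a query in a site of weight $w$. Under the zero function, the likelihood ratio $\lambda$ of the new observation has conditional mean $1$ and second moment at most $1+\beta$. The weight $w$ is replaced by $(1-\beta)\lambda w$, and then $\beta\lambda w/K$ is added to every site. The second operation does not change $Q$. Using $(1-\beta)^2(1+\beta)\le1-\beta$ and Jensen's inequality, the new values satisfy, conditionally on the past,
\[
\E_0Z'^2\le Z^2+\beta w^2,\qquad
\E_0Q'\le Q-\beta w^2+\frac{2\beta wZ}K\le Q-\frac{\beta w^2}2+\frac{2\beta Z^2}{K^2}.
\]
Consider the potential $Z^2+4Q+\beta\sum w^2$, where the sum runs over past queries in the group. Its conditional expectation grows by a factor of at most $1+8\beta/K^2$ per such query. At the stopping time, its expectation is at most $e^{8\beta N/K^2}\le17/16$. Since $\E_0Z^2\ge1$, both $\E_0Z^2-1$ and $\beta\,\E_0\sum w^2$ are at most $1/16$.

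The first bound shows that the stopped laws are within total variation distance $1/8$. By the second and Cauchy--Schwarz, the expected number of redraws up to the stopping time is $\beta\,\E_0\sum w\le\sqrt{\beta N/16}\le K/50$.

Under the zero function, some group receives $N$ queries with probability at most $T/(GN)\le1/8$. Use that group. With probability at least $1-\frac18-\frac18-\frac1{50}>\frac12$, it receives fewer than $N$ queries and there are at most $K$ redraws. On this event the two versions of the environment coincide, and the regret is at least $(T-N)c_0h^\nu$. Thus
\[
\E R_T\ge c_0Th^\nu/4\ge c\,T^{\frac{\nu+d'}{2\nu+d'}},
\]
as claimed. \qed

\end{document}
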